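# Statistically Efficient Accelerated Stochastic Gradient Methods for Multi-Agent Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $N$ agents that minimize an average of $\mu$-strongly convex, $L$-smooth functions. In each iteration, an agent draws one stochastic gradient of variance at most $\sigma^2$ and communicates once with its neighbors. Known accelerated methods lose a constant or logarithmic factor against the statistical limit $\sigma^2/(\mu^2Nk)$ on the mean squared error. We give a method whose error after $k>k_0$ iterations is at most
$$\frac{\sigma^2}{\mu^2N\,(k-k_0)},\qquad k_0=\mathcal O\!\left(\sqrt{\frac{\kappa}{1-\gamma}}\,\big(\log(2+\Lambda)+\log^2(2N)\big)\right).$$
Here $\kappa=L/\mu$, $1-\gamma$ is the spectral gap, and $\Lambda$ is an initial signal-to-noise ratio. The leading constant is exactly one, and $k_0$ does not depend on $k$. We also prove that the lost iterations cannot be recovered, however long a method runs. This determines the optimal delay up to a constant factor on paths, rings and grids. On fully connected networks, including a single machine, we determine its sharp constant as well.

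## 1 Introduction

Sensor arrays, robot teams and collections of personal devices gather data at many sites, and often have to fit a common model by communicating only with nearby units. We describe such a system by a connected undirected graph on $N$ nodes, which together solve
$$\min_{x\in\mathbb R^d} f(x):=\frac1N\sum_{i=1}^N f_i(x).$$
The function $f_i$ belongs to node $i$, is $\mu$-strongly convex, and has an $L$-Lipschitz gradient. We write $\kappa=L/\mu$ and let $x_*$ be the minimizer of $f$. In one *iteration*, each node makes one oracle call and then exchanges messages with its neighbors.

**Assumption 1.** A call by node $i$ at $x$ returns $\tilde\nabla f_i(x,w)$, where the variables $w$ are independent across nodes and iterations. For every $x$,
$$\mathbb E\,\tilde\nabla f_i(x,w)=\nabla f_i(x),\qquad \mathbb E\|\tilde\nabla f_i(x,w)-\nabla f_i(x)\|^2\le\sigma^2 .$$

The nodes start at a common point $x_0$, and $x_i^{(k)}$ is the estimate of node $i$ after $k$ iterations. The initial gap and the error are measured by
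$$\Delta\ge\frac1N\sum_{i}\big(f_i(x_0)-\min f_i\big),\qquad \mathcal E_k:=\frac1N\sum_i\mathbb E\|x_i^{(k)}-x_*\|^2 .$$
Gossip uses a symmetric doubly stochastic matrix $W$ supported on the graph, whose second largest eigenvalue modulus is $\gamma<1$.

Without noise, the optimal number of communications is of order $\sqrt{\kappa/(1-\gamma)}\log(1/\varepsilon)$. Scaman et al. (2017) proved the lower bound and attained it with dual gradients. Kovalev et al. (2020) and Li and Lin (2024) attained it with primal gradients.

Under Assumption 1, Fallah et al. (2022) analyzed a distributed accelerated method, D-ASG, and its multistage version, D-MASG. Their bound for D-MASG is an unspecified constant times the sum of an accelerated bias term, a variance term of order $1/k$, and a network term of order $(1-\gamma)^{-2}k^{-4}$. More recently, Sun and Yuan (2026) combined acceleration in $\kappa$ and in $1-\gamma$, with logarithmic losses in both the variance and the transient terms. Kluger et al. (2026) obtained rates optimal up to logarithms without strong convexity.

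A factor $C$ in the variance term has the same effect as discarding all but a fraction $1/C$ of the data. Centralized stochastic gradient descent avoids this loss, but its transient is linear in $\kappa$. We ask whether acceleration and decentralization must cost a fraction of the data, and if not, what they do cost. Table 1 summarizes the answer.

| Method | Noise term | Remaining iterations |
|---|---|---|
| Centralized SG, batch $N$ | $S$ | $\mathcal O(\kappa\log\frac1\varepsilon)$ |
| Centralized M-ASG, batch $N$ (Aybat et al., 2019) | $\mathcal O(S)$ | $\mathcal O(\sqrt\kappa\log\frac1\varepsilon)$ |
| D-MASG (Fallah et al., 2022) | $\mathcal O(S)$ | $\mathcal O\big(\sqrt\kappa\log\frac1\varepsilon+(1-\gamma)^{-1/2}\varepsilon^{-1/4}\big)$ |
| MG-ADSGD (Sun and Yuan, 2026) | $\tilde{\mathcal O}(S\log\frac1\varepsilon)$ | $\tilde{\mathcal O}\big(\sqrt{\frac\kappa{1-\gamma}}\log\frac1\varepsilon\big)$ |
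| **Corollary 5** | $S$ | $\mathcal O\big(\sqrt{\frac\kappa{1-\gamma}}(\log\frac1\varepsilon+\log^2(2N))\big)$ |

*Table 1. Iterations needed for mean squared error $\varepsilon$, with $S=\sigma^2/(\mu^2N\varepsilon)$. The D-MASG transient hides problem-dependent factors. Its node-average variance bound is printed with $\mu^{3/2}$; substituting its stepsize into the D-ASG bound gives the $\mu^2$ used here. The MG-ADSGD bound is converted from function values.*

**Contributions.** First, we construct an accelerated distributed method whose Lyapunov function contracts by $(1-\theta)^2$ while admitting, to first order, only the noise of a running average with weight $\theta$ (Theorem 1).

Second, we show that its multistage version satisfies $\mathcal E_k\le\sigma^2/(\mu^2N(k-k_0))$, with a delay $k_0$ that is accelerated in both $\kappa$ and $1-\gamma$ (Theorem 3 and Corollary 4). To our knowledge, the constant one with a delay proportional to $\sqrt\kappa$ is new even for $N=1$.

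Third, we prove lower bounds of the same form (Theorems 6 and 8). Classical lower bounds give the *maximum* of the statistical cost and the optimization cost, which says nothing about $k_0$ for large $k$. We show that the two costs *add*.

**Other related work.** Averaged stochastic gradient descent (Polyak and Juditsky, 1992) and ROOT-SGD (Li et al., 2022) attain sharp instance-dependent constants under further regularity, without acceleration. Pu et al. (2022) studied the transient time of distributed stochastic gradient descent, and Van Scoy and Lessard (2021) studied the trade-off between speed and noise sensitivity for centralized methods. Measuring a procedure by the number of observations it loses is due to Hodges and Lehmann (1970).

The squared contraction factor is the mechanism of triple momentum (Van Scoy et al., 2018; Taylor and Drori, 2023). We combine it with accelerated gradient tracking (Qu and Li, 2020; Li and Lin, 2024) and a perturbed-iterate analysis (Mania et al., 2017). For coupling minibatches with gossip and overlapping the two, see Sun and Yuan (2026) and Kluger et al. (2026). Our lower bounds use the resisting oracle of Nemirovski and Yudin (1983), the split chain of Arjevani and Shamir (2015) and Scaman et al. (2017), and a version of the function of Drori and Taylor (2022). The new step is to hide a statistical parameter at the end of the chain.

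**Notation.** For stacked vectors $a=(a_1,\dots,a_N)$ we use the inner product $\langle a,b\rangle=\frac1N\sum_i a_i^\top b_i$ and its norm. A vector in $\mathbb R^d$ is identified with $N$ copies of itself. We set $\bar a=\frac1N\sum_ia_i$ and $a^\perp=a-\bar a$, so that $\|a\|^2=\|\bar a\|^2+\|a^\perp\|^2$. The exact averaging matrix is $J=\mathbf 1\mathbf 1^\top/N$. The letter $C$ denotes absolute constants that may change between occurrences, and
$$m:=\lceil16\sqrt\kappa\,\rceil .$$

## 2 Distributed Efficient Accelerated Stochastic Gradient

### 2.1 Averaging over the network

In $\tau$ iterations, the nodes can apply a matrix $P$ with $P\mathbf 1=P^\top\mathbf 1=\mathbf 1$ in either of two ways.

* **Gossip.** Take $\tau=\lceil3/\sqrt{1-\gamma}\,\rceil$ and $P=T_\tau(W/\gamma)/T_\tau(1/\gamma)$, where $T_\tau$ is the Chebyshev polynomial. If $\gamma=0$, take $P=W$. Since $\cosh\sqrt{2(1-\gamma)}\le e^{1-\gamma}\le1/\gamma$, we have $\|P-J\|_2\le2e^{-3\sqrt2}<1/20$.
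* **Exact averaging.** Passing partial sums along a breadth-first tree gives $P=J$ with $\tau\le2D$, where $D$ is the larger of $1$ and the diameter. On a complete graph, $\tau=1$.

### 2.2 The method (D-EASG)

For $\theta\in[0,1]$, define the linear map
$$\mathcal M_\theta(v,z,s)=\big((1-\theta)^2v+2\theta(1-\theta)z+\theta^2s,\ \ (1-\theta)z+\theta s,\ \ s\big).$$
Direct substitution gives
$$\mathcal M_\theta\mathcal M_{\theta'}=\mathcal M_{1-(1-\theta)(1-\theta')}.\tag{1}$$

The method runs in blocks. Block $t$ lasts $b_t$ iterations and has a stepsize $\theta_t>0$ and a matrix $P_t$, which is a power of $P$ that can be applied in $b_t$ iterations.

> **Algorithm 1 (D-EASG).** Set $y_1=v_0=z_0=s_0=p_0=x_0$ at every node. In block $t=1,2,\dots$:
>
> 1. Node $i$ averages $b_t$ stochastic gradients at $y_{t,i}$ to obtain $G_{t,i}$. Set $p_t=y_t-G_t/\mu$.
> 2. During the same iterations, compute $(\tilde v_{t-1},\tilde z_{t-1},\tilde s_{t-1})=(P_tv_{t-1},P_tz_{t-1},P_ts_{t-1})$.
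> 3. Set $(v_t,z_t,s_t)=\mathcal M_{\theta_t}(\tilde v_{t-1},\ \tilde z_{t-1},\ \tilde s_{t-1}+p_t-p_{t-1})$.
> 4. Let $y_{t+1}$ be the first component of $\mathcal M_{\theta_{t+1}}\mathcal M_{\theta_t}(\tilde v_{t-1},\tilde z_{t-1},\tilde s_{t-1})$.
> 5. Node $i$ reports $\tilde z_{t-1,i}$ until the next block ends.

Each message contains three vectors. Steps 1 and 2 run concurrently, so no oracle call is lost to communication.

The vector $\bar p_t$ acts as an observation of $x_*$, and $\bar z_t$ is a running average of these observations. The ideal query point for block $t$ is $\bar v_t$, which depends on gradients that are not yet available. Step 4 predicts it from information that has already been mixed.

### 2.3 Convergence rate and robustness to gradient noise

**Theorem 1.** Let Assumption 1 hold. Suppose that $\theta_1\le1/m$, that $0\le\theta_{t+1}^{-1}-\theta_t^{-1}\le1$, and that $b_t$ is nondecreasing. Suppose also that $\|P_t-J\|_2\le\rho_t\le1/20$, with $\rho_t$ nonincreasing. Put $\nu_t=\sigma^2/(\mu^2b_t)$, $\nu_0=\nu_1$, $\phi_0=3\Delta/\mu$, $\psi_0=0$, and
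$$\phi_t=(1-\theta_t)^2\phi_{t-1}+\frac{\theta_t^2\nu_t}{N}+28m^2\theta_t^4\,\nu_{t-1}\Big(\frac1N+\rho_t^2\Big),\tag{2}$$
$$\psi_t=\tfrac14\psi_{t-1}+\rho_t^2\,(19\kappa\phi_t+6\nu_{t-1}).\tag{3}$$
Then, for every $t\ge1$,
$$\mathbb E\|\bar z_t-x_*\|^2\le\phi_t,\qquad\mathbb E\|\tilde z_t-\bar z_t\|^2\le\theta_t^2\psi_t .$$
If $\rho_t\equiv0$, then $x_0$ may be random and independent of the later samples, and it suffices that $\Delta\ge\mathbb Ef(x_0)-f(x_*)$.

Summing the geometric series in (2) gives the following bound.

**Corollary 2.** For constant parameters $\theta,b,\rho$ as in Theorem 1, with $\rho^2\le1/N$,
$$\mathbb E\|\bar z_t-x_*\|^2\le(1-\theta)^{2t}\,\frac{3\Delta}\mu+(1+56m^2\theta^2)\,\frac{\theta}{2-\theta}\,\frac{\sigma^2}{\mu^2Nb}.$$

**Comparison with the non-accelerated method.** Consider centralized stochastic gradient descent on $\frac\mu2\|x\|^2$, with batch size $Nb$ and the same contraction factor. Its stationary variance is exactly $\frac\theta{2-\theta}\frac{\sigma^2}{\mu^2Nb}$. Corollary 2 matches this on the whole function class up to a factor $1+\mathcal O(\kappa\theta^2)$. Thus any rate $\theta\ll\kappa^{-1/2}$ is available with a vanishing loss of robustness, whereas gradient descent requires $\theta=\mathcal O(1/\kappa)$.

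## 3 An Efficient Multistage Distributed Method

Let $K=m\tau$. With gossip, $K=\Theta(\sqrt{\kappa/(1-\gamma)})$, and we set $n=\max\{1,\lceil\log_{20}N\rceil\}$. With exact averaging, $K=\mathcal O(\sqrt\kappa D)$, and we set $n=1$. A block of length $j\tau$ uses the matrix $P^j$. The schedule has one free parameter $k_1$, a positive multiple of $\tau$.

* Stage 1 has $k_1/\tau$ blocks of length $\tau$, with $\theta_t=1/m$.
* Stage $j=2,\dots,n$ has $4m$ blocks of length $j\tau$, with $\theta_t=1/m$.
* The final stage runs indefinitely, with blocks of length $n\tau$ and stepsizes $\frac1{m+1},\frac1{m+2},\dots$.

The variables are carried over between stages without a restart.

**Theorem 3.** There is an absolute constant $C$ such that, under Assumption 1, for all $k>k_1+CKn^2$,
$$\mathcal E_k\le\frac{\sigma^2}{\mu^2N\,(k-k_1-CKn^2)}+C\Big(\frac{Kn}{k-k_1}\Big)^2e^{-2k_1/K}\,\frac\Delta\mu .\tag{4}$$

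A suitable $k_1$ absorbs the second term into the first.

**Corollary 4.** Let $\sigma>0$, $\Lambda=\mu N\Delta K/\sigma^2$ and $k_1=\tau\lceil\frac m2\ln(2+\Lambda)\rceil$. Put $k_0=\frac K2\ln(2+\Lambda)+CKn^2$. Then, for all $k>k_0$,
$$\mathcal E_k\le\frac{\sigma^2}{\mu^2N(k-k_0)}.\tag{5}$$
Moreover, every node $i$ satisfies
$$\mathbb E\|x_i^{(k)}-x_*\|^2\le\Big(1+\sqrt{\tfrac{k_0}{k-k_0}}\Big)^2\frac{\sigma^2}{\mu^2N(k-k_0)} .$$

If a target accuracy is given, the method does not need to know $\sigma$.

**Corollary 5.** Let $\varepsilon>0$ and $k_1=\tau\lceil\frac m2\ln(2+\frac\Delta{\mu\varepsilon})\rceil$. Then $\mathcal E_k\le\varepsilon$ for all
$$k\ge\frac{\sigma^2}{\mu^2N\varepsilon}+\frac K2\ln\Big(2+\frac\Delta{\mu\varepsilon}\Big)+CKn^2 .$$

**Comparison with D-MASG.** The exponential term of D-MASG does not involve $\gamma$, while ours does. However, in our normalization the network term in its bound on $\mathcal E_k$ is at least a constant times $(K/k)^4\Delta/\mu$, where $\Delta$ is the actual gap at $x_0=0$. For $k_1\approx k/2$, this term alone dominates the second term of (4), up to a constant.

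## 4 Lower Bounds

In this section, an *algorithm* is any rule under which the queries, messages and estimates of a node are measurable functions of the oracle answers and messages it has received. Message size and local computation are unlimited, and there is no span restriction. The oracle is the only source of randomness.

Fix the graph and $\mu,L,\sigma,\Delta>0$. Let
$$\mathcal E_k^*=\sup_d\ \inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathcal E_k,$$
where the instances are as in Section 1 and the algorithm may depend on $k$. Define the *delay* $\mathrm{del}_k$ by
$$\mathcal E_k^*=\frac{\sigma^2}{\mu^2N\,(k-\mathrm{del}_k)} .$$
Corollary 4 says that $\mathrm{del}_k\le k_0$ for every $k$.

Let $D_0$ be the maximum of $\max\{1,\operatorname{dist}(A,B)\}$ over all sets $A,B$ of $\lceil N/10\rceil$ nodes each.

**Theorem 6.** Let $\kappa\ge200$, and suppose that $\Lambda_0:=\mu N\Delta\sqrt\kappa D_0/\sigma^2$ exceeds a sufficiently large absolute constant. Then, for every $k\ge\sqrt\kappa D_0\ln\Lambda_0$,
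$$\mathrm{del}_k\ge\tfrac1{20}\sqrt\kappa\,D_0\ln\Lambda_0 .$$

In particular, the constant one in (5) cannot be lowered. Combining Theorem 6 with Corollary 4 for exact averaging gives the order of the delay.

**Corollary 7.** Consider a family of graphs with $D_0=\Theta(D)$, such as paths, rings, square grids or complete graphs. Under the conditions of Theorem 6,
$$\mathcal E_k^*=\frac{\sigma^2}{\mu^2N\big(k-\Theta(\sqrt\kappa\,D\ln\Lambda_0)\big)} .$$

On a path with the usual lazy weights, $D_0=\Theta((1-\gamma)^{-1/2})$. The delay of the gossip version is therefore of optimal order there, up to the additive term $Kn^2$.

On fully connected networks, the constant in the delay can also be identified.

**Theorem 8.** Let the graph be complete, with any $N\ge1$, and fix $\kappa>1$. Put
$$\Lambda_1=\frac{\mu N\Delta}{\sigma^2},\qquad k^\circ=\frac{\ln\Lambda_1}{2\,|\ln(1-\kappa^{-1/2})|}.$$
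As $\Lambda_1\to\infty$, we have $\mathrm{del}_k=(1+o(1))\,k^\circ$, uniformly in $N$ and in $k\ge k^\circ$.

## 5 Conclusion

For smooth strongly convex problems, ill-conditioning and decentralization need not cost any fixed fraction of the data. They cost a number of iterations that is independent of the horizon, and this cost persists at every large horizon.

Several questions remain open here. We have not matched the additive $K\log^2N$ term of the gossip version, and we identify the sharp constant in the delay only on complete graphs. The lower bounds use large dimension and do not cover algorithms with internal randomness. Finally, the method needs $\mu$, $L$ and the network parameters, and its efficiency is minimax over the class rather than instance by instance.

## Appendix A. Intermediate Results

Let $h_i(x)=f_i(x)/\mu-\|x\|^2/2$. Each $h_i$ is convex with a $(\kappa-1)$-Lipschitz gradient, and $\frac1N\sum_i\nabla h_i(x_*)=-x_*$. For a stacked vector $y$, define
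$$H(y)=\frac1N\sum_i\big[h_i(y_i)-h_i(x_*)-\nabla h_i(x_*)^\top(y_i-x_*)\big],\qquad g(y)_i=\nabla h_i(y_i)-\nabla h_i(x_*).$$
At a common point $x\in\mathbb R^d$,
$$H(x)=\frac{f(x)-f(x_*)}\mu-\frac12\|x-x_*\|^2.\tag{6}$$

**Lemma 9.** Let $\ell>0$, $\ell\ge\kappa-1$ and $\lambda\in[0,1]$. For stacked vectors $y,y'$, write $g=g(y)$ and $g'=g(y')$. Then $H(y)\ge\|g\|^2/(2\ell)$, and
$$\big\langle g,(y-x_*)-\lambda(y'-x_*)\big\rangle\ge H(y)-\lambda H(y')+\frac{\lambda\|g-g'\|^2+(1-\lambda)\|g\|^2}{2\ell}.$$

*Proof.* In our inner product, $H$ is convex and has the $\ell$-Lipschitz gradient $g(\cdot)$. Both $H$ and its gradient vanish at $x_*$. By Nesterov (2004, Theorem 2.1.5),
$$H(b)\ge H(a)+\langle g(a),b-a\rangle+\|g(b)-g(a)\|^2/(2\ell)\quad\text{for all }a,b.$$
The pair $(a,b)=(x_*,y)$ gives the first claim. The pairs $(y,y')$ and $(y,x_*)$, with weights $\lambda$ and $1-\lambda$, give the second. ∎

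We also use the following case of the van Trees inequality (Gill and Levit, 1995). Let $Z$ have density $A^{-1}\cos^2(\pi z/(2A))$ on $[-A,A]$. Every estimator $\hat Z$ based on $q$ observations that are independent $\mathcal N(Z,\sigma^2)$ given $Z$ satisfies
$$\mathbb E(\hat Z-Z)^2\ge\big(q/\sigma^2+\pi^2/A^2\big)^{-1}.\tag{7}$$

## Appendix B. Proofs of Main Results in Section 2

Set $y_0=x_0$ and $\theta_{-1}=\theta_0=\theta_1$. Write
$$\lambda_t=(1-\theta_t)^2\ge\tfrac78,\qquad g_t=g(y_t),\qquad e_t=y_t-\bar v_t,\qquad \delta_t=p_t-p_{t-1},\qquad\delta_0=0 .$$
Let $\xi_{t,i}=(G_{t,i}-\nabla f_i(y_{t,i}))/\mu$. Given the history before block $t$, the vector $\xi_t$ has mean zero, and Assumption 1 gives $\mathbb E\|\xi_t\|^2\le\nu_t$ and $\mathbb E\|\bar\xi_t\|^2\le\nu_t/N$. All iterates are square integrable, by induction.

Mixing preserves averages. Therefore $\bar s_t=\bar p_t$, and for $t\ge1$,
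$$(\bar v_t,\bar z_t,\bar s_t)=\mathcal M_{\theta_t}(\bar v_{t-1},\bar z_{t-1},\bar p_t),\qquad\bar p_t-x_*=-\bar g_t-\bar\xi_t.\tag{8}$$

The first lemma gives the contraction in terms of the prediction error $e_t$.

**Lemma 10.** Let $U_t=\|\bar z_t-x_*\|^2+H(y_t)-\langle g_t,e_t\rangle+\kappa\|e_t\|^2$. Then $U_t\ge\|\bar z_t-x_*\|^2$, and
$$\mathbb EU_t\le\lambda_t\mathbb EU_{t-1}-\frac{\lambda_t}{4\kappa}\mathbb E\|g_t-g_{t-1}\|^2+\kappa\,\mathbb E\|e_t\|^2+\frac{\theta_t^2\nu_t}N .$$

*Proof.* The first claim follows from $H(y_t)\ge\|g_t\|^2/(2\kappa)$ and Young's inequality. By (8),
$$d_t:=(\bar v_t-x_*)-\lambda_t(\bar v_{t-1}-x_*)=2\theta_t(1-\theta_t)(\bar z_{t-1}-x_*)+\theta_t^2(\bar p_t-x_*).$$
Expanding the square in the update of $\bar z_t$ gives the identity
$$\|\bar z_t-x_*\|^2-\lambda_t\|\bar z_{t-1}-x_*\|^2=\langle\bar p_t-x_*,d_t\rangle=-\langle g_t,d_t\rangle-\langle\bar\xi_t,d_t\rangle.\tag{9}$$
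The vectors $\bar z_{t-1}$ and $g_t$ are determined before block $t$, so
$$-\mathbb E\langle\bar\xi_t,d_t\rangle=\theta_t^2\mathbb E\|\bar\xi_t\|^2\le\theta_t^2\nu_t/N.$$

We also have $d_t=(y_t-x_*)-\lambda_t(y_{t-1}-x_*)-e_t+\lambda_te_{t-1}$. Lemma 9 with $\ell=\kappa$ yields
$$\begin{aligned}\langle g_t,d_t\rangle\ge{}&\big[H(y_t)-\langle g_t,e_t\rangle\big]-\lambda_t\big[H(y_{t-1})-\langle g_{t-1},e_{t-1}\rangle\big]\\&+\lambda_t\Big[\frac{\|g_t-g_{t-1}\|^2}{2\kappa}+\langle g_t-g_{t-1},e_{t-1}\rangle\Big].\end{aligned}$$
The last bracket is at least $\|g_t-g_{t-1}\|^2/(4\kappa)-\kappa\|e_{t-1}\|^2$. Substituting into (9) and adding $\kappa\|e_t\|^2$ to both sides proves the lemma. ∎

The second lemma bounds the prediction error. Define the seminorm $|a|_t^2=\|\bar a\|^2+\rho_t^2\|a^\perp\|^2$, and let
$$R_t=\tfrac12R_{t-1}+|\delta_t|_t^2,\qquad r_t=\max\Big\{\frac{\|\tilde v_t^\perp\|}{\theta_t^2},\frac{\|\tilde z_t^\perp\|}{\theta_t},\|\tilde s_t^\perp\|\Big\},$$
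with $R_t=r_t=0$ for $t\le0$.

**Lemma 11.** For $t\ge1$,
$$r_t^2\le\tfrac14r_{t-1}^2+\tfrac43\rho_t^2\|\delta_t^\perp\|^2,\qquad\|e_t\|^2\le750\,\theta_t^4R_t .$$

*Proof.* Step 3 of the algorithm gives
$$\begin{aligned}\|s_t^\perp\|&\le r_{t-1}+\|\delta_t^\perp\|,\\ \|z_t^\perp\|&\le(\theta_{t-1}+\theta_t)r_{t-1}+\theta_t\|\delta_t^\perp\|,\\ \|v_t^\perp\|&\le(\theta_{t-1}+\theta_t)^2r_{t-1}+\theta_t^2\|\delta_t^\perp\|.\end{aligned}$$
Since $\theta_{t-1}/\theta_t\le17/16$, mixing yields
$$r_t\le\rho_{t+1}(5r_{t-1}+\|\delta_t^\perp\|)\le\tfrac14r_{t-1}+\rho_t\|\delta_t^\perp\|.$$
The first claim follows from $(a+b)^2\le4a^2+\frac43b^2$. By induction, it implies $r_t^2\le\frac43R_t$.

Let $\theta'=1-(1-\theta_t)(1-\theta_{t-1})\le2\theta_{t-1}$. By (1), (8) and step 4,
$$\bar v_t-\bar y_t=\theta'^2\bar\delta_{t-1}+\theta_t^2\bar\delta_t,\qquad\|y_t^\perp\|\le(\theta_{t-2}+\theta')^2r_{t-2}\le9\theta_{t-2}^2r_{t-2}.$$
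For $t=1$, both relations follow from the initialization. By Cauchy–Schwarz,
$$(4\|\bar\delta_{t-1}\|+\|\bar\delta_t\|)^2\le33\big(\tfrac12\|\bar\delta_{t-1}\|^2+\|\bar\delta_t\|^2\big)\le33R_t.$$
Also $81r_{t-2}^2\le108R_{t-2}\le432R_t$. Hence $\|e_t\|^2\le465\,\theta_{t-2}^4R_t$. Finally, $\theta_{t-2}/\theta_t\le9/8$ and $465(9/8)^4<750$. ∎

### B.1 Proof of Theorem 1

Let $\Phi_t=U_t+1000\kappa\theta_t^4R_t$. We combine Lemmas 10 and 11, using $1750/2\le1000\lambda_t$ and $\theta_t\le\theta_{t-1}$, to get
$$\mathbb E\Phi_t\le\lambda_t\mathbb E\Phi_{t-1}-\frac7{32\kappa}\mathbb E\|g_t-g_{t-1}\|^2+1750\kappa\theta_t^4\,\mathbb E|\delta_t|_t^2+\frac{\theta_t^2\nu_t}N.\tag{10}$$

For $t\ge2$, we have $\delta_t=-(g_t-g_{t-1})-(\xi_t-\xi_{t-1})$. The two noise vectors are uncorrelated, so
$$\mathbb E|\delta_t|_t^2\le2\mathbb E\|g_t-g_{t-1}\|^2+4\nu_{t-1}(1/N+\rho_t^2).$$
The definition of $m$ gives $3500\kappa^2\theta_t^4\le3500/16^4<\frac7{32}-\frac17$ and $7000\kappa\le28m^2$. Thus (10) is the induction step for
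$$\mathbb E\Phi_t+\frac1{7\kappa}\mathbb E\|g_t-g_{t-1}\|^2\le\phi_t.\tag{11}$$

For $t=1$, equation (6) and strong convexity give $\Phi_0\le2\Delta/\mu$. We have $g_1=g_0$ and $\delta_{1,i}=-\nabla f_i(x_0)/\mu-\xi_{1,i}$. Since $\|\nabla f_i(x_0)\|^2\le2L(f_i(x_0)-\min f_i)$,
$$\mathbb E|\delta_1|_1^2\le2\kappa\Delta/\mu+\nu_1(1/N+\rho_1^2).$$
The first term contributes at most $3500\cdot16^{-4}\Delta/\mu\le\lambda_1\Delta/\mu$ to (10). So (11) holds for $t=1$, and hence for all $t$. This proves the first bound of the theorem.

By (11), for $t\ge2$,
$$\mathbb E\|\delta_t\|^2\le2\mathbb E\|g_t-g_{t-1}\|^2+4\nu_{t-1}\le14\kappa\phi_t+4\nu_{t-1}.$$
The final bound also holds for $t=1$, because $\mathbb E\|\delta_1\|^2\le2\kappa\Delta/\mu+\nu_1$ and $\phi_1\ge2\Delta/\mu$. Lemma 11 now gives $\mathbb Er_t^2\le\psi_t$, which proves the second bound.

If $\rho_t\equiv0$, then $r_t=0$, and $|\delta_1|_1$ involves only the average gradient $\nabla f(x_0)$. In that case, the proof uses $\Delta$ only as a bound on $\mathbb Ef(x_0)-f(x_*)$. ∎

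## Appendix C. Proofs of Main Results in Section 3

### C.1 Proof of Theorem 3

Apply Theorem 1 with $\rho_t=\rho^{(j)}$ on blocks of length $j\tau$, where $\rho^{(j)}=20^{-j}$ for gossip and $\rho^{(j)}=0$ for exact averaging. In both cases $\rho^{(n)}\le1/N$. Let $t_*$ be the last block of stage $n$, and put
$$b=n\tau,\qquad\nu=\frac{\sigma^2}{\mu^2b},\qquad B=\frac{3\Delta}\mu e^{-2k_1/K}.$$

*Stages with constant stepsize.* In stage $j$ we have $\nu_t=n\nu/j$ and $\nu_{t-1}\le2\nu_t$. The additive terms in (2) therefore total at most $57m^{-2}\nu_t(1/N+\rho_t^2)$. Since $1-\lambda_t\ge1.9/m$, their accumulated contribution over the stage is at most
$$F_j=\frac{30\,n\nu}{mj}\Big(\frac1N+(\rho^{(j)})^2\Big).$$
We have $F_{j-1}\le800F_j$ and $F_n\le60\nu/(mN)$. Each stage $j\ge2$ multiplies the value inherited from the previous stage by at most $e^{-8}<1/1600$. Hence
$$\phi_{t_*}\le B+2F_n\le B+\frac{120\nu}{mN}.$$

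*Final stage.* For $t\ge t_*$, let $w=m+t-t_*=1/\theta_t$. For $t>t_*$, recursion (2) gives
$$w^2\phi_t\le(w-1)^2\phi_{t-1}+\frac\nu N\Big(1+\frac{56m^2}{w^2}\Big).$$
Summing and using $\sum_{w>m}w^{-2}\le1/m$, we obtain
$$w^2\phi_t\le m^2B+(w+175m)\,\nu/N\qquad(t\ge t_*).\tag{12}$$

*Disagreement.* By (2), $\phi_j\le(8/7)^{t-j}\phi_t$ for $j\le t$. The sequences $\rho_t^2$ and $\nu_t$ change at most once in any $64$ blocks, by factors of at most $400$ and $2$. Since $\frac14\cdot\frac87\cdot800^{1/64}<1$, unrolling (3) gives $\psi_t\le C\rho_t^2(\kappa\phi_t+\nu_t)$.

For $t\ge t_*$ we have $\rho_t\le1/N$, and (12) gives $\phi_t\le B+176\nu/(mN)$. As $\kappa\le m^2$, it follows that
$$N\theta_t^2\psi_t\le C\,\frac{m^2B+m\nu/N}{w^2}.\tag{13}$$

*Counting iterations.* Let $t+1$ be the last block completed by iteration $k$, so that the nodes report $\tilde z_t$. Stage $n$ ends by iteration $k_1+4Kn^2$. The assumption on $k$ therefore gives $t\ge t_*$. Block $t+2$ is incomplete and $m\ge2$, so
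$$wb\ge k-k_1-4Kn^2\ge(k-k_1)/2.\tag{14}$$
By (12) and (13),
$$\mathcal E_k\le\phi_t+\theta_t^2\psi_t\le\frac{(w+Cm)\nu}{Nw^2}+\frac{Cm^2B}{w^2}\le\frac{\sigma^2}{\mu^2N(wb-CKn)}+\frac{C(Kn)^2B}{(wb)^2}.$$
The last step uses $mb=Kn$ and $(w+Cm)/w^2\le1/(w-Cm)$. Here $w>Cm$ once the constant in the theorem is large enough. Substituting (14) proves (4). ∎

### C.2 Proof of Corollary 4

The choice of $k_1$ gives $e^{-2k_1/K}\Delta/\mu\le\sigma^2/(\mu^2NK)$. Put $X=k-k_1$ and $A=CKn^2$, with $C$ from Theorem 3. For $X>2A$, inequality (4) gives
$$\mathcal E_k\le\frac{\sigma^2}{\mu^2N}\Big(\frac1{X-A}+\frac A{X^2}\Big)\le\frac{\sigma^2}{\mu^2N(X-2A)},$$
which proves (5).

For a single node, $\mathbb E\|\tilde z_{t,i}-\bar z_t\|^2\le N\theta_t^2\psi_t$. Since $B\le3n\nu/(mN)$, inequalities (13) and (14) bound this by
$$\frac{C\sigma^2Kn^2}{\mu^2N(wb)^2}\le\frac{k_0}{k-k_0}\cdot\frac{\sigma^2}{\mu^2N(k-k_0)},$$
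provided the constant in $k_0$ is large enough. Minkowski's inequality and $\mathbb E\|\bar z_t-x_*\|^2\le\mathcal E_k$ finish the proof. ∎

### C.3 Proof of Corollary 5

Let $S=\sigma^2/(\mu^2N\varepsilon)$, and take $X,A$ as above, with $C\ge1$. Now $e^{-2k_1/K}\Delta/\mu\le\varepsilon$. For $X\ge S+2A$, inequality (4) gives
$$\frac{\mathcal E_k}\varepsilon\le\frac S{X-A}+\frac{A^2}{X^2}\le\frac S{S+A}+\frac A{S+A}=1.\qquad∎$$

## Appendix D. Proofs of Main Results in Section 4

We may assume $x_0=0$ by translation, and $\mu=1$ by dividing the functions, $\sigma$ and $\Delta$ by $\mu$. The next lemma converts a hard noiseless instance into a lower bound on the delay.

**Lemma 12.** Let $\eta\in(0,\frac12]$, and let $q_1,\dots,q_N:\mathbb R^M\to\mathbb R$ be convex with $(\kappa-1-2\eta)$-Lipschitz gradients. Let $c^*$ minimize $\frac12\|c\|^2+\frac1N\sum_iq_i(c)$, and let $u$ be a unit vector with $a_0=u^\top c^*>0$. For a $d\times M$ matrix $O$ with orthonormal columns and zero last row, put
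$$f_i^O(x)=\tfrac12\|x\|^2+\tfrac\eta2x_d^2+q_i(O^\top x),$$
where $x_d$ is the last coordinate of $x$. Suppose that:

1. The initial gap of $(f_i^O)$ is at most $\Delta-a_0^2$.
2. For some $d$, every algorithm admits an $O$ such that, when it is run with the exact gradients of $(f_i^O)$, all queries in the first $k_*$ iterations are orthogonal to $Ou$.

Then $\mathrm{del}_k\ge k_*-C\sigma^2/(N\eta^2a_0^2)$ for every $k\ge k_*$.

*Proof.* We add a perturbation that determines one coordinate of the minimizer and is invisible during the first $k_*$ iterations.

*Two functions on the plane.* Let $\Gamma$ be the radial function that vanishes at radii $s\ge\frac14$ and has radial derivative $-\min\{s,(\frac14-s)_+\}$. Then $\Gamma\ge0$, its Hessian has norm at most one almost everywhere, and $\nabla\Gamma(\omega)=-\omega$ for $\|\omega\|\le\frac18$.

Fix a smooth function $\varphi$ with $\varphi(s)=s$ on $[0,\frac14]$, $\varphi=0$ on $[1,\infty)$, and $|\varphi'|\le1$. Let $\chi(\omega)=\varphi(\|\omega\|)\,\omega_2/\|\omega\|$. This function is smooth, and equals $\omega_2$ for $\|\omega\|\le\frac14$. Polar coordinates show that $|\chi|\le1$ and $\|\nabla\chi\|\le1$.

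Put $\zeta_0=\min\{\frac18,1/\sup\|\nabla^2\chi\|_2\}$, which is an absolute constant. The Hessian of $\Gamma$ vanishes outside the disk of radius $\frac14$, and that of $\chi$ vanishes inside it. Hence $\Gamma-\zeta\chi$ has a $1$-Lipschitz gradient for $|\zeta|\le\zeta_0$.

*The instances.* Let $\hat c$ minimize $\frac12\|c\|^2+\frac1N\sum_iq_i(c)+\frac\eta2(u^\top c)^2$. This function is $1$-strongly convex and has gradient $\eta a_0u$ at $c^*$. Thus $\|\hat c-c^*\|\le\eta a_0$, and $a:=u^\top\hat c$ lies in $[a_0/2,3a_0/2]$. With $\alpha(x)=(Ou)^\top x$, define
$$f_i^\zeta(x)=f_i^O(x)+\frac\eta2\alpha(x)^2+\eta a^2\,(\Gamma-\zeta\chi)\Big(\frac{\alpha(x)}a-1,\ \frac{x_d}a\Big).$$

Let $|\zeta|\le\zeta_0$. The two added terms, together with $\frac\eta2x_d^2$, form a convex function with a $2\eta$-Lipschitz gradient. So $f_i^\zeta$ is $1$-strongly convex with a $\kappa$-Lipschitz gradient. We have $f_i^\zeta(0)=f_i^O(0)$ and $f_i^\zeta\ge f_i^O-a_0^2$, so the initial gap is at most $\Delta$.

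On the set where $\alpha(x)=a$ and $|x_d|\le a/8$, the last term has zero derivative in the direction $Ou$, and $\partial f_i^\zeta/\partial x_d=x_d-\eta a\zeta$. The minimizer of the average is therefore $O\hat c$ with its last coordinate replaced by $Z=\eta a\zeta$.

*The oracle.* At each call, draw $w\sim\mathcal N(0,1)$ and return $\nabla f_i^{\zeta+\sigma w/(\eta a)}(x)$. The error has mean zero and norm at most $\sigma|w|$, so Assumption 1 holds. The answer depends on $(\zeta,w)$ only through $Z+\sigma w$.

*The information available.* If $\alpha(x)=0$, the argument of $\Gamma-\zeta\chi$ has norm at least one, and the oracle returns exactly $\nabla f_i^O(x)$. By hypothesis 2 and induction on the iterations, this happens at every call in the first $k_*$ iterations.

Every estimate at time $k$ is thus a fixed function of $N(k-k_*)$ independent $\mathcal N(Z,\sigma^2)$ variables. Apply (7) with $A=\eta a\zeta_0$ to the last coordinate of each estimate, and average over the nodes. For some $|\zeta|\le\zeta_0$,
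$$\mathcal E_k\ge\Big(\frac{N(k-k_*)}{\sigma^2}+\frac{4\pi^2}{\eta^2a_0^2\zeta_0^2}\Big)^{-1}.$$
This is the claimed bound on $\mathrm{del}_k$. ∎

### D.1 Proof of Theorem 6

Set $\eta=\frac12$, $\ell=\sqrt\kappa/7\ge2$, $r=1-1/\ell$ and $R^2=\Delta/(3\ell)$. Let
$$M_0=\lfloor\ell\log_{16}\Lambda_0\rfloor\ge1,\qquad M=M_0+\lceil\ell\rceil,\qquad k_*=M_0D_0 .$$

*The chain.* Define the links
$$Q_0=\tfrac{\ell-1}2\big(c_1-(1+r)R\big)^2,\qquad Q_j=\tfrac{\ell(\ell-1)}2(c_j-c_{j+1})^2\ \ (1\le j<M),\qquad Q_M=\tfrac{\ell-1}2c_M^2 .$$
Choose sets $A,B$ that attain $D_0$. Every node of $A$ holds the even links, and every node of $B$ holds the odd links. Let $q_i$ be $N/|A|\le10$ times the sum of the links held by node $i$.

The links of one parity involve disjoint coordinates, so their sum has Hessian norm at most $2\ell^2$. Hence $\nabla q_i$ is Lipschitz with constant $40\ell^2\le\kappa-2$, even if $A$ and $B$ overlap. Also $\frac1N\sum_iq_i=\sum_jQ_j$. Since $\ell(\ell-1)(1-r)^2=r$, the optimality conditions give $c_j^*=Rr^j$.

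Let $u$ be the normalized restriction of $c^*$ to the coordinates $j>M_0$. Then $a_0^2\le\ell R^2$. Using $r^\ell\ge\frac14$ and $M\le M_0+\frac32\ell$, we also get
$$a_0^2\ge\ell R^2\,16^{-M/\ell}\ge\frac{\Delta}{192\,\Lambda_0}.$$
The functions $f_i^O$ are nonnegative, so their initial gap is at most $Q_0(0)\le2\ell R^2\le\Delta-a_0^2$. This verifies hypothesis 1 of Lemma 12.

*The embedding.* Fix an algorithm. For $0\le j\le M_0$, let *run $j$* be its first $k_*$ iterations with exact gradients when only the links $Q_0,\dots,Q_{j-1}$ are present. This run depends only on the columns $o_1,\dots,o_j$ of $O$.

Choose the columns in order. Take $o_{j+1}$ to be a unit vector with zero last coordinate, orthogonal to the earlier columns and to all queries in runs $0,\dots,\min\{j,M_0\}$. This is possible when $d>M+(M_0+1)Nk_*$.

We claim that, for $0\le j\le M_0$, adding $Q_j$ to run $j$ does not change its first $jD_0$ iterations. This is vacuous for $j=0$. Suppose it holds for $j-1$. Then runs $j-1$ and $j$ agree for $(j-1)D_0$ iterations, and their objectives differ only at the holders of $Q_{j-1}$.

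An answer received in iteration $t$ can affect a query at graph distance $s$ only from iteration $t+\max\{s,1\}$ on. So the holders of $Q_j$ make the same queries in both runs through iteration $jD_0$. These queries belong to run $j-1$, and are therefore orthogonal to $o_j$ and $o_{j+1}$. The gradient of $Q_j$ vanishes at them, which proves the claim.

All queries in run $M_0$ are orthogonal to $o_j$ for $j>M_0$, so the links $Q_j$ with $j>M_0$ also have zero gradient there. The run on the full instance thus agrees with run $M_0$, and its first $k_*$ iterations query only points orthogonal to $Ou$. This verifies hypothesis 2.

Lemma 12 now gives
$$\mathrm{del}_k\ge M_0D_0-\frac{C\sigma^2\Lambda_0}{N\Delta}\ge\sqrt\kappa D_0\Big(\frac{\ln\Lambda_0}{7\ln16}-C\Big)\qquad(k\ge k_*).$$
Since $7\ln16<20$ and $k_*\le\sqrt\kappa D_0\ln\Lambda_0$, the theorem follows for large $\Lambda_0$. ∎

### D.2 Proof of Theorem 8

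**Lower bound.** Fix $\eta\in(0,\frac12]$ with $\kappa-2\eta>1$. Put
$$\theta=(\kappa-2\eta)^{-1/2},\qquad r=1-\theta,\qquad\ell=\theta^{-2}-1,\qquad M=1+\Big\lfloor\frac{\ln\Lambda_1}{2|\ln r|}\Big\rfloor,$$
and take $\Lambda_1$ large enough that $M\ge2$. We use a geometric version of the function of Drori and Taylor (2022), and verify its properties directly.

Let $c^*\in\mathbb R^M$ be the positive vector with tail sums
$$t_j:=\sum_{i>j}(c_i^*)^2=r^{2j}\frac\Delta{2\kappa}\qquad(0\le j<M).$$
For $0\le j\le M-2$, define
$$p^j=(c_1^*,\dots,c_j^*,\ c_{j+1}^*/\theta,\ 0,\dots,0),\qquad\beta_j=\frac{t_j}{1+\theta}.$$
Let $p^{M-1}=c^*$ and $\beta_{M-1}=0$. For a probability vector $\pi$, write $p^\pi=\sum_j\pi_jp^j$. Every node holds the function
$$q(c)=\max_\pi\Big\{\sum_j\pi_j\beta_j-c^\top p^\pi-\frac{\|p^\pi\|^2}{2\ell}\Big\}.$$

Up to the sign of its argument, $q$ is the conjugate of a $(1/\ell)$-strongly convex function. It is therefore convex with an $\ell$-Lipschitz gradient, and $\nabla q(c)=-p^\pi$ at any maximizer $\pi$. A vector $\pi$ is a maximizer exactly when it is supported on indices that maximize the score
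$$S_j=\beta_j-(p^j)^\top(c+p^\pi/\ell).$$

*The minimizer is $c^*$.* Take $c=c^*$, and let $\pi$ be concentrated at $M-1$. For $j\le M-2$ we have $(c_{j+1}^*)^2=\theta(2-\theta)t_j$, and hence $(p^j-c^*)^\top c^*=rt_j$. It follows that
$$S_j-S_{M-1}=\beta_j-\frac{rt_j}{1-\theta^2}=0.$$
So $\nabla q(c^*)=-c^*$, and $c^*$ minimizes $\frac12\|c\|^2+q(c)$.

*Each query reveals at most one new coordinate.* Let $c$ be supported on the first $j\le M-2$ coordinates, and let $\pi$ be optimal among the distributions on $\{0,\dots,j\}$. For $i>j$, the vector $p^i-p^j$ vanishes on the first $j$ coordinates, and its next coordinate is $-rc_{j+1}^*/\theta$. Therefore
$$S_i-S_j=\beta_i-\beta_j+\pi_j\frac{r(c_{j+1}^*)^2}{\theta^2\ell}\le\frac{t_{j+1}-t_j+(c_{j+1}^*)^2}{1+\theta}=0 .$$
Thus $\pi$ is a global maximizer, and $\nabla q(c)$ is supported on the first $j+1$ coordinates.

Choose orthonormal columns with zero last coordinate, taking $o_t$ orthogonal to all queries in iterations $1,\dots,\min\{t,M-1\}$. The choice is consistent, because the answers in iteration $t\le M-1$ depend only on $o_1,\dots,o_t$. Hypothesis 2 of Lemma 12 then holds in sufficiently large dimension, with $k_*=M-1$ and with $u$ the last coordinate vector of $\mathbb R^M$.

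The initial gap is at most $\kappa t_0/2=\Delta/4$, and $a_0^2=t_{M-1}$ lies between $\Delta/(2\kappa\Lambda_1)$ and $\Delta/2$. So hypothesis 1 holds too. As $M-1\le k^\circ$, Lemma 12 gives
$$\mathrm{del}_k\ge M-1-C\kappa/\eta^2\qquad(k\ge k^\circ).$$
Divide by $k^\circ$, let $\Lambda_1\to\infty$, and then let $\eta\to0$.

**Upper bound.** On a complete graph, the nodes can query a common point and average their answers in each iteration. They obtain an estimate $G_t$ of $\nabla f(y_t)$ whose error $\xi_t$ has conditional variance at most $\nu=\sigma^2/N$.

Now let $\theta=\kappa^{-1/2}$, $\lambda=(1-\theta)^2$ and $\ell=\kappa-1$. Starting from $y_1=z_0=x_0$, run the triple momentum method
$$z_t=(1-\theta)z_{t-1}+\theta(y_t-G_t),\qquad y_{t+1}=\frac{1-\theta}{1+\theta}\Big(y_t-\frac{G_t}\kappa\Big)+\frac{2\theta}{1+\theta}z_t .$$

For the analysis, translate so that $x_*=0$, and use Appendix A with the single function $f$. Let $g_t=g(y_t)$ and $\Psi_t=H(y_t)-\|g_t\|^2/(2\ell)\ge0$. The updates become
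$$z_t=(1-\theta)z_{t-1}-\theta(g_t+\xi_t),$$
$$y_t-\lambda y_{t-1}=\frac{2\theta}{1+\theta}z_{t-1}-\frac\lambda\ell(g_{t-1}+\xi_{t-1})\qquad(t\ge2).$$
Insert the second equation into Lemma 9 and multiply by $1-\theta^2=\theta^2\ell$. This gives
$$2\theta(1-\theta)\langle g_t,z_{t-1}\rangle\ge(1-\theta^2)(\Psi_t-\lambda\Psi_{t-1})+\theta^2\|g_t\|^2+\theta^2\lambda\langle g_t,\xi_{t-1}\rangle .$$

Write $y_t=y_t'-\big(\frac\lambda\ell+\frac{2\theta^2}{1+\theta}\big)\xi_{t-1}$, where $y_t'$ is determined before $\xi_{t-1}$ is drawn. Then
$$\|g_t-g(y_t')\|\le(\lambda+2-2\theta)\|\xi_{t-1}\|\le3\|\xi_{t-1}\|,$$
and so $|\mathbb E\langle g_t,\xi_{t-1}\rangle|\le3\nu$. Expanding $\|z_t\|^2$ now shows that $V_t=\|z_t\|^2+(1-\theta^2)\Psi_t$ satisfies
$$\mathbb EV_t\le\lambda\,\mathbb EV_{t-1}+4\theta^2\nu\qquad(t\ge2).$$

For the first step, $\langle g_1,z_0\rangle\ge0$ and $\theta^2\|g_1\|^2\le2H(y_1)$. By (6),
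$$\mathbb EV_1\le\|z_0\|^2+3H(y_1)+\theta^2\nu\le3\Delta+\theta^2\nu.$$
After $T=1+\lceil k^\circ\rceil$ iterations, we therefore have $\mathbb EV_T\le3\Delta/\Lambda_1+4\nu=7\nu$. In particular, $\mathbb Ef(z_T)-f(x_*)\le4\kappa\nu$.

Finally, start the multistage method from $z_T$ with exact averaging and $\tau=1$. By the last sentence of Theorem 1, Corollary 4 applies with $\Delta$ replaced by $4\kappa\nu$. The resulting value $\Lambda=4\kappa m$ depends only on $\kappa$. Hence
$$\mathrm{del}_k\le k^\circ+C\sqrt\kappa\ln(2\kappa)\qquad\text{for every }k,$$
which matches the lower bound as $\Lambda_1\to\infty$. ∎
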